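# Self-correcting plans: cancelling unknown operator errors by planner bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Permissive planning keeps a flawed domain theory and changes only the planner's preferences among solutions. This paper determines what such a bias can achieve in a class of continuous domains. States are points of $\mathbb R^n$, operators are smooth invertible maps, and real actions are assumed to be repeatable and exactly undoable. For theories whose plans can approximate every orientation-preserving affine map, we prove a dichotomy.

If some operator has a nonconstant Jacobian determinant, the theory corrects itself below a fixed error threshold in the $C^5$ topology. Every Lipschitz motion of a workspace then has a single plan, of length polynomial in the inverse tolerance, that performs it in all worlds below the threshold, up to a change of coordinates that depends on the world but not on the task. The errors need have no parametric form and are never measured. If all Jacobian determinants are constant, this fails even for one contraction. In the first case, a bias fitted to the real world also removes the change of coordinates, unless that world is merely a relabeled copy of the theory.

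*Keywords:* Planning; Uncertainty; Planning bias; Permissive planning; Error correction; Threshold theorem

## 1. Introduction

Can a plan be more accurate than the operators from which it is built? A classical planner proves its plans in a micro-world. Each real action departs slightly from its definition, and the departures accumulate. One therefore expects long plans to be less trustworthy than short ones.

DeJong and Bennett [6] observed that a planner has an unused resource. A problem usually has many micro-world solutions, and the planner's *bias* selects one. Their permissive planning adjusts this bias and leaves the operator definitions alone. Their algorithm finds an adequate bias or reports that the bias space has none, but they do not determine when one exists. They close by asking which flaws in a theory can be tolerated, and by suggesting that room for adjustment may matter more than accuracy.

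To illustrate, consider a technician who positions a specimen with a panel of buttons. According to the manual, each button shifts, turns, stretches or bends the field of view. In fact each does something slightly different, by an amount that varies from place to place. Each also has an undo. The manual allows infinitely many button sequences for the same job.

We show that some of these sequences cancel the errors, whatever the errors are. The technician can select such a sequence from the manual alone. Making it longer makes it as accurate as desired, on every machine built to one fixed tolerance. What remains is a static distortion $h$ between the manual's names for positions and the real positions: the plan for a transformation $\phi$ performs $h\phi h^{-1}$. The same $h$ serves for every job. Under this bias, the domain theory becomes true in a suitable interpretation of its state variables.

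There are three results. All assume deterministic, exactly undoable actions and a theory that can approximate the orientation-preserving affine maps.

1. One operator with a nonconstant Jacobian determinant suffices for self-correction, with plans of polynomial length (Theorem 5).
2. Without such an operator, self-correction is impossible (Theorem 6).
3. In the first case, adjusting the bias to the real world removes $h$ as well, except when the real world is a relabeled copy of the micro-world (Theorem 16).

Earlier work falls into three groups. The first is planning with inaccurate models. Robust plan synthesis uses annotations that list the possible flaws [12]. CMAX discovers incorrect transitions and biases the planner away from them [16]. In our setting there is no list, and every transition may be incorrect.

The second is open-loop error cancellation. Composite pulses, corrected quantum gates and ensemble control treat errors that enter through a known model [1,5,7,9]. Bouland and Giurgică-Tiron construct self-correcting sequences of unitary gates [4]. The closest result we know is Lemma 2 of [15]. It gives words that work for all small unitary perturbations of a dense gate set, up to one common change of basis. That result needs no inverses, but its errors and targets lie in a compact finite-dimensional group. Here both range over infinite-dimensional spaces of nonlinear maps.

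The third is the approximation of diffeomorphisms by composition. Control theory gives such approximations when the generators are known exactly [2]. Nakai [11] and Loray and Rebelo [10] obtain flows from discrete generators by magnifying near an attracting fixed point. We borrow that idea. Their words may be chosen with knowledge of the maps, whereas ours must serve a whole neighborhood of worlds.

We first define the model and show that its ideal goal cannot be met. We then state the dichotomy, describe the construction, and return to permissive planning. The proofs are in the appendix.

## 2. A model of planning with wrong operators

States are points of $\mathbb R^n$, $n\ge1$. A *domain theory* $g$ assigns a $C^\infty$ diffeomorphism $g_a$ of $\mathbb R^n$ to each operator name $a$. There may be finitely or infinitely many names. A *world* $f$ assigns a $C^5$ diffeomorphism $f_a$ to each name. The micro-world is the world $g$.

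A *plan* $w$ is a word in the names and their formal inverses. Its effect in $f$ is defined by
$$f_{ww'}=f_w\circ f_{w'},\qquad f_{a^{-1}}=f_a^{-1}.$$
Thus an action always does the same thing in the same state, and it can be undone exactly. This holds, for example, for a mechanism $\dot x=\sum_i u_i(t)X_i(x)$. Reversing its controls in time and sign retraces its path, however badly the fields $X_i$ are modeled.

Worlds are close if their operators are $C^5$-close on compact sets. A basic neighborhood of $g$ therefore restricts finitely many operators on one compact set. It says nothing else about the form of the errors.

**Definition 1.** A *task* consists of a compact set $S$ of initial states and a velocity field $V_\tau(x)$, $0\le\tau\le1$, that is bounded by some $M\ge1$ and is $M$-Lipschitz in $(\tau,x)$. Its *goal map* $\phi$ is the time-one map of $V$. The task is *in* a set $K$ if the trajectories from $S$ stay in $K$. A plan $w$ *ISolves* the task to tolerance $\varepsilon$ if $|g_w-\phi|\le\varepsilon$ on $S$. It *ESolves* the task in $f$ if $|f_w-\phi|\le\varepsilon$ on $S$.

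The terms ISolve and ESolve are from [6]. When $S$ is one point, a task is an ordinary planning problem. In general it prescribes the outcome for a whole region of initial states. Only the outcome is prescribed, so the plan need not follow the trajectories of $V$. A *bias* selects an ISolving plan for each task and tolerance. Tolerances always lie in $(0,1/2)$.

## 3. Ideal blind planning

Call a bias *blind* if it is chosen without information about the real world. Ideally, a blind bias would ESolve every task in every world near $g$.

**Theorem 2.** *Ideal blind planning is impossible. For any task that moves a state $x$ to $y\ne x$, every neighborhood of $g$ contains a world in which no plan both ISolves and ESolves it to sufficiently small tolerance.*

The obstruction is simple. If $f_a=hg_ah^{-1}$ for all $a$, then $f_w=hg_wh^{-1}$ for all $w$. No choice of plan can cancel an error in the naming of states. We will see that this can be the only error that survives.

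## 4. With a change of coordinates, blind planning is possible

**Definition 3.** A theory $g$ is *self-correcting* on a nonempty open set $U$ if there are a neighborhood $\mathcal N$ of $g$ and $C^5$ embeddings $h_f:U\to\mathbb R^n$, $f\in\mathcal N$, with the following properties:

- $h_g$ is the identity, and $h_f$ tends to the identity locally uniformly as $f\to g$;
- for every task in $U$ and every $\varepsilon$ there is one plan $w$ such that
$$|h_f^{-1}f_wh_f(x)-\phi(x)|\le\varepsilon\qquad\text{for all }x\in S\text{ and all }f\in\mathcal N.\tag{1}$$

The neighborhood does not shrink with $\varepsilon$. Taking $f=g$ in (1) shows that $w$ ISolves the task, so these plans constitute a blind bias.

**Definition 4.** A theory is *affinely complete* if every affine map with positive determinant is a limit of maps $g_w$, in $C^5$ on compact sets.

Finitely many operators suffice. One may take the time-$1$ and time-$\sqrt2$ flows of a basis of the affine vector fields.

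**Theorem 5.** *Let $g$ be affinely complete, and suppose that $\det Dg_a$ is nonconstant for some $a$. Then every ball lies in an open set $U$ on which $g$ is self-correcting. The plan in (1) can be chosen of length at most $C_{K,M}\,\varepsilon^{-C}$ for tasks of bound $M$ in a compact set $K\subset U$, where $C$ does not depend on the task. If every dilation $x\mapsto sx$, $s>0$, is exactly the micro-world effect of a plan, one may take $U=\mathbb R^n$.*

**Theorem 6.** *If every $\det Dg_a$ is constant, then $g$ is not self-correcting on any open set. Condition (1) already fails for the task of shrinking a small ball by one half.*

Thus an affinely complete theory corrects itself exactly when one of its operators changes volume unevenly. The affine operators alone do not. Adding the single operator $x_1\mapsto x_1+x_1^3$ is enough.

The rest of this section develops the construction for Theorem 5. Write $B_r$ for the closed ball of radius $r$ about $0$, and $B=B_1$. The pullback of a vector field is $\psi^*v=(D\psi)^{-1}v\circ\psi$. The field $E$ is $E(x)=x$. Positive constants $C$ and $c$ may change from line to line. In this construction they never depend on the world or the tolerance.

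### 4.1. Tests and frames

Let
$$q(z)=z^2(z-1)(z-200),$$
and define $\mu$ by $q(1/\mu)=1/2$ and $200<1/\mu<201$. The *test maps* are:

- the dilation $x\mapsto\mu x$;
- the translations by $\beta e_1,\dots,\beta e_n$, for a small $\beta>0$;
- a finite set $\Psi$, supplied by Lemma 12.

Each test map is a limit of micro-world effects. For each, choose a *test plan* whose micro-world effect is at $C^5(B_4)$-distance less than $\eta$ from it. Let $\mathcal N$ be the set of worlds in which the same plans meet the same bounds. This is a neighborhood of $g$. We choose $\Psi$ first, then $\beta$, then $\eta$, and then the test plans.

Let $Z_f$ be the effect in $f$ of the test plan for the dilation. A *frame* assigns to each $f\in\mathcal N$ a matrix $\Lambda_f$ and a $C^5$ embedding $H_f:\mathbb R^n\to\mathbb R^n$ with
$$Z_fH_f=H_f\Lambda_f.$$
In a frame, the effect of $w$ is the partial map $F_w=H_f^{-1}f_wH_f$. A plan *realizes* a family of maps $\psi_f$ within $\delta$ on a set if, for every $f\in\mathcal N$, the map $F_w$ is defined there and $|F_w-\psi_f|\le\delta$.

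### 4.2. Small steps and tools

The following notions apply in any frame.

**Definition 7.** A Lipschitz field $v$ on $B$ is *attainable* if for each $\rho<1$ there is $c\in(0,1]$ with this property. For $0<|t|<c$, some plan of length at most $|t|^{-1/c}$ realizes $x\mapsto x+tv(x)$ on $B_\rho$ within $|t|^{1+c}$.

The field and the plan are the same in all worlds. Linear combinations of finitely many attainable fields are attainable: concatenate their steps, omitting terms whose coefficients have magnitude below $|t|$. The constants are uniform when the coefficients are bounded.

**Lemma 8.** *Let $V_\tau$ be a field on $B$ that is bounded by $M\ge1$ and $M$-Lipschitz in $(\tau,x)$. Suppose the fields $V_\tau/M$ are attainable with common constants, and the trajectories from $S$ stay in $B_\rho$, $\rho<1$. Then the time-one map is realized on $S$ within $\delta$ by a plan of length at most $(e^M/\delta)^C$. Here $C$ depends only on $\rho$ and the attainability constants.*

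A new small step is obtained by doing something, taking an old small step, and undoing the first action.

**Definition 9.** A *tool* is a family $\psi=(\psi_f)$ of $C^2$ embeddings $B\to B_{3/4}$. A *kit* is a set of tools, each with a *size* $P\ge2$, such that:

- $\|D\psi_f\|$, $\|(D\psi_f)^{-1}\|$ and $\|D^2\psi_f\|$ are at most $P$;
- for each $\rho<1$ and each $\delta$, the tool is realized on $B_\rho$ within $\delta$ by a plan of length at most $(P/\delta)^C$, where $C$ depends only on the kit and $\rho$.

A tool may depend on the world in an unknown way. The compositions of $k\ge1$ tools from a finite kit form a kit with sizes $C^k$. This follows from the chain rule, by realizing each factor within $\delta C^{-k}$.

**Lemma 10.** *Fix a kit and a finite set of attainable fields, and let $v$ be a Lipschitz field. Suppose that for each $\varepsilon$ there are tools $\psi_i$ from the kit, fields $v_i$ from the set, and numbers $\lambda_i$ such that*
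$$\sup_B\Big|v-\sum_i\lambda_i\,\psi_{i,f}^*v_i\Big|\le\varepsilon\qquad\text{for all }f\in\mathcal N.$$
*Suppose also that the number of terms, the $|\lambda_i|$ and the sizes are at most $\varepsilon^{-C}$. Then $v$ is attainable, with constants depending only on the kit, the set and $C$.*

### 4.3. The first exact motions

Nothing is yet known to be attainable. The difficulty is to make a step smaller by a known factor. Conjugating by $Z_f^k$ does shrink a step, but the uncertainty in the factor grows exponentially with $k$.

We instead combine conjugates with integer multiplicities taken from a majority-vote polynomial. The result shrinks the translational part of a step by almost exactly $2^{-N}$ and suppresses its other parts. Majority voting for error reduction goes back to von Neumann [17]. The divisibility property we use is that of the amplifying polynomials in [3].

**Lemma 11.** *Let $\zeta>0$. For sufficiently small $\beta$, and then sufficiently small $\eta$, there is a frame in which every constant field is attainable and*
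$$\|H_f-\mathrm{id}\|_{C^5(B_2)}\le\zeta,\qquad\|\Lambda_f-\mu I\|\le\zeta.$$
*The image of $H_f$ is the basin of attraction of the fixed point of $Z_f$ in $B_4$. The map $H_f$ depends continuously on $f$, uniformly on compact sets.*

### 4.4. What one nonlinear operator provides

Let $\Gamma$ be the group generated by the affine maps of positive determinant and one $g_a$ with nonconstant Jacobian determinant. Every element of $\Gamma$ is a limit of micro-world effects.

Let $\mathcal P_d$ be the space of homogeneous polynomial fields of degree $d$. Let $\Pi_d$ take a field to its Taylor term of degree $d$ at $0$. Put $T_j(x)=x+e_j/8$ and $\Delta_jv=T_j^*v-v$.

**Lemma 12.** *There is a finite set $\Psi\subset\Gamma$ of maps sending $B$ into the interior of $B_{1/2}$ with the following property. For each $d\in\{1,2,3\}$ there are numbers $\lambda_{j\psi}$ such that*
$$\Pi_d\sum_{j=1}^n\sum_{\psi\in\Psi}\lambda_{j\psi}\,\psi^*\Delta_jm=m\qquad\text{for all }m\in\mathcal P_d.\tag{2}$$

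Equation (2) rebuilds a field from its differences, which have lower degree. In the real world the reconstruction is only approximate. But the translations are now exact, so the same construction can be applied to the residual error. Repeating it gives a geometric series whose sum is the desired field in every world.

**Lemma 13.** *If $\zeta$ and $\eta$ are sufficiently small, every polynomial field of degree at most three is attainable.*

### 4.5. From cubic fields to all tasks

A cubic field can have a repelling point between two attracting points. Its flow produces detail at scale $\varepsilon$ in time $O(\log(1/\varepsilon))$. This lets us use ridge functions, as in neural approximation [13], at polynomial cost.

**Lemma 14.** *All fields on $B$ that are bounded by $1$ and $1$-Lipschitz are attainable, with common constants.*

Theorem 5 follows from Lemmas 8 and 14, with $h_f=H_fH_g^{-1}$.

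## 5. Permissive planning removes the change of coordinates

We now allow the bias to depend on the real world. Take $U$, $\mathcal N$ and $h_f$ from the proof of Theorem 5. Fix $f\in\mathcal N$ and write $h=h_f$. Both $U$ and $h(U)$ contain $B_4$. Let $U_0$ be the component of $U\cap h(U)$ that contains it.

**Definition 15.** A *discrepancy* is a plan $w$ and a state $x\in U$ such that $g_w(x)\in U$, $f_w(hx)\in h(U)$, and $f_w(hx)\ne h(g_wx)$. The world is a *relabeling* if it has no discrepancy.

**Theorem 16.** *Assume the hypotheses of Theorem 5.*

(a) *If $f$ has a discrepancy, every task in $U_0$ is both ISolved and ESolved, to any tolerance $\varepsilon$, by a plan of length polynomial in $1/\varepsilon$.*

(b) *In that case, fix a compact set $K\subset U_0$ and a bound $M$. The outcomes of $O(\varepsilon^{-n})$ executions from chosen states determine such plans for all tasks of bound $M$ in $K$. The learner is also given one plan, two balls and numerical bounds, which depend on $f$ and $K$ but not on $\varepsilon$ or the task.*

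(c) *If $f$ is a relabeling, every task in $U_0$ can be solved in both senses to every tolerance if and only if $h$ is the identity on $U_0$.*

The bias in (b) has the largest possible adequacy, in the sense of [6], under every distribution over these tasks. The operator definitions are never changed.

The theorem identifies which small errors permissive planning can tolerate in these theories. The only intolerable ones are those that are perfectly consistent with one another. A single discrepancy sends the projected state and the real state to different places, where one plan can treat them differently.

## 6. The limits of self-correction

Theorem 6 shows that nonlinearity is needed. Neither affine completeness nor exact undoing can simply be dropped.

**Theorem 17.**

(a) *Let $n\ge2$, and let all operators be orientation-preserving rigid motions. Every neighborhood of $g$ contains a world $f$ such that, for no $C^5$ embedding $h$, are all small translations uniform limits on a fixed ball of maps $h^{-1}f_wh$.*

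(b) *Let $n=1$, let all operators be increasing, and forbid inverse letters in plans. Then the theory is not self-correcting on any open set.*

In (a), even a planner that knows the errors fails. The real world is slightly curved, and rigid motions cannot flatten it.

## 7. Summary and conclusions

For affinely complete theories with repeatable, undoable actions, one operator with a nonconstant Jacobian determinant is necessary and sufficient for self-correction. Below a fixed threshold, a blind bias then reduces all modeling error to one static change of coordinates. Permissive adjustment removes that change too, unless it is the only error.

This supports DeJong and Bennett's suggestion about what makes a good domain theory. A theory of rigid motions can be arbitrarily accurate and still be beyond correction. A more expressive theory needs only a fixed accuracy, after which further precision can be obtained from longer plans.

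The results have definite limits. The threshold is small and the polynomial is large, and we make no claim about planning time or practical use. Intermediate states are unconstrained, so obstacles are not treated. Neither are random errors or discrete domains. Whether exact undoing is necessary in dimension two or more is left open.

## Appendix A. Proofs of lemmas and theorems

**Theorem 2** (ideal blind planning).

**Proof.** Choose a compactly supported diffeomorphism $h$ with $h(x)=x$ and $h(y)\ne y$, so close to the identity that the world $f_a=hg_ah^{-1}$ lies in the neighborhood. If $g_w(x)$ is close to $y$, then $f_w(x)=h(g_wx)$ is close to $h(y)$. □

**Theorem 6** (constant Jacobian determinants).

**Proof.** Suppose diffeomorphisms with constant absolute Jacobian determinants $J_k$ converge uniformly on a ball to a $C^1$ embedding $\psi$. For any smaller concentric or interior ball $Q$, the volumes of the images of $Q$ converge to that of $\psi(Q)$. Indeed, the images eventually lie in any neighborhood of $\psi(Q)$ and, by a degree argument, contain any compact subset of its interior. Hence $J_k\to|\det D\psi(x)|$ at every interior point $x$.

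Let $J_a=|\det Dg_a|$ and $f_a=J_a^\theta g_a$. This world lies in $\mathcal N$ for small $\theta>0$, and
$$|\det Df_w|=|\det Dg_w|^{1+n\theta}$$
for every plan $w$.

Apply (1), with $\varepsilon\to0$, to $\phi(x)=x_0+(x-x_0)/2$ on a small ball about $x_0$. The micro-world determinants tend to $2^{-n}$. The real effects tend to $h_f\phi h_f^{-1}$, whose determinant at its fixed point is also $2^{-n}$. Thus $2^{-n}=2^{-n(1+n\theta)}$, a contradiction. □

**Lemma 8** (following a flow).

**Proof.** Fix $\rho'\in(\rho,1)$. Concatenate the steps with $t=M/k$ for the fields $V_{i/k}/M$, $0\le i<k$, each valid on $B_{\rho'}$. This is Euler's method with local error at most $C(M/k)^{1+c}$. Errors are amplified by at most $e^M$, so the total error is at most $Ce^MM^2k^{-c}$.

Choose $k$ to make this smaller than both $\delta$ and $\rho'-\rho$, with $M/k<c$. Each step has length at most $k^{1/c}$, which gives the bound. □

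**Lemma 10** (combining pullbacks).

**Proof.** Fix $\rho<\rho'<\rho''<1$. Let $c_0$ be a common attainability constant for the $v_i$ on $B_{7/8}$. Given small $t$, use the representation with $\varepsilon=|t|^{c_1}$, where $c_1>0$ will be chosen small. Let $P=\varepsilon^{-C}$ be the bound in the hypothesis. Discard terms with $|\lambda_i|<|t|$. This changes the desired displacement by at most $P^Ct^2$.

Let the plan $u_i$ realize $\psi_i$ on $B_{\rho''}$ within $t^2$. Let $s_i$ be the step for $v_i$ with time $\lambda_it$. We analyze $u_i^{-1}s_iu_i$ in a fixed world, suppressing the index $f$. For $x\in B_{\rho'}$, the state after $s_iu_i$ is
$$y=\psi_i(x)+\lambda_it\,v_i(\psi_ix)+O(P^C|t|^{1+c_0}).$$

Let $Q$ be the closed ball of radius $P^{-3}$ about $x$. It lies in $B_{\rho''}$ for small $t$. By the inverse function theorem, $\psi_i(Q)$ contains the ball of radius $P^{-5}$ about $\psi_i(x)$. There the first two derivatives of $\psi_i^{-1}$ are at most $P^C$.

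If $c_1$ and $t$ are small, the continuous map
$$z\longmapsto\psi_i^{-1}\big(y+\psi_i(z)-F_{u_i}(z)\big)$$
sends $Q$ to itself. By Brouwer's theorem it has a fixed point $x'$, and then $F_{u_i}(x')=y$. Since undoing is exact, $x'$ is the state after $u_i^{-1}s_iu_i$. Taylor's formula gives
$$x'=\psi_i^{-1}(y+O(t^2))=x+\lambda_it\,\psi_i^*v_i(x)+O(P^C|t|^{1+c_0}).$$

Concatenate these plans over $i$. The total movement is at most $P^C|t|$, so a state from $B_\rho$ is in $B_{\rho'}$ after each of them. The pulled-back fields are $P^C$-Lipschitz. The final state is therefore
$$x+tv(x)+O\big(\varepsilon|t|+P^C|t|^{1+c_0}\big).$$
Choose $c_1$ so that $P^C\le|t|^{-c_0/2}$. The error is then at most $|t|^{1+c}$ for a suitable $c$ and all small $t$. Since $|\lambda_it|\ge t^2$ for the retained terms, the length is polynomial in $1/|t|$. □

**Lemma 11** (exact translations).

**Proof.** We suppress the index $f$.

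*Linearizing the contraction.* This part is classical [14]. For small $\eta$, the map $Z$ contracts $B_4$. Let $p$ be its fixed point and $\Lambda=DZ(p)=\mu I+O(\eta)$.

Consider the $C^5$ maps $u:B_4\to\mathbb R^n$ with $u(p)=0$ and $Du(p)=0$, normed by $\max_{2\le i\le5}\|D^iu\|$. On this space, $u\mapsto\Lambda^{-1}u\circ Z$ has norm at most $\mu+O(\eta)$. So the equation
$$u=\Lambda^{-1}u\circ Z+\Lambda^{-1}(Z-p)-(\mathrm{id}-p)$$
has a solution of norm $O(\eta)$, given by a Neumann series. The map $\kappa=\mathrm{id}-p+u$ satisfies $\kappa Z=\Lambda\kappa$.

Put $H=\kappa^{-1}$ on $B_3$, and extend it by $H(z)=Z^{-k}H(\Lambda^kz)$ for large $k$. This gives a frame whose image is the basin. It is continuous in $f$, because the series converges uniformly and its terms are continuous in $f$ in the supremum norm. We may assume $\|\Lambda\|\le2\mu$ and $\|\Lambda^{-1}\|\|\Lambda\|^2\le2\mu$.

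*The polynomials.* For $N\ge1$ define
$$A_N(s)=\sum_{i=N}^{2N-1}\binom{2N-1}{i}s^i(1-s)^{2N-1-i},\qquad p_N(z)=2^{-N}A_N(2q(z))=\sum_kn_kz^k.$$
The $n_k$ are integers, since every term has $i\ge N$. Also $n_0=0$, the degree is at most $8N$, and $\sum|n_k|\le C^N$.

With $\theta=1/20$,
$$\sum_{i=N}^{2N-1}\binom{2N-1}{i}\theta^i(1+\theta)^{2N-1-i}\le\big(4\theta(1+\theta)\big)^N\le4^{-N}.\tag{A.1}$$
Hence $\|A_N(X)\|\le4^{-N}$ for any linear operator with $\|X\|\le\theta$. Since $A_N(s)+A_N(1-s)=1$, we also have $\|A_N(X)-I\|\le4^{-N}$ when $\|X-I\|\le\theta$.

Let $R=\Lambda^*$. It acts on the value $v(0)$ by $\Lambda^{-1}$, and on $Dv(0)$ by conjugation. Recall that $2q(1/\mu)=1$ and $q(1)=0$. For small $\eta$, the operator $2q(R)$ is therefore within $\theta$ of the identity on values and within $\theta$ of zero on first derivatives. Thus
$$|2^N(p_N(R)v)(0)-v(0)|\le4^{-N}|v(0)|,\qquad\|2^ND(p_N(R)v)(0)\|\le4^{-N}\|Dv(0)\|.\tag{A.2}$$
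Finally, $2(2\mu)^2(1+2\mu)(200+2\mu)<\theta$, so (A.1) gives
$$2^N\sum_k|n_k|(2\mu)^k\le4^{-N}.\tag{A.3}$$

*One refinement.* For fields on $B_2$, put
$$\|v\|_*=\max\big(|v(0)|,\ \|Dv(0)\|,\ \sup_{B_2}\|D^2v\|\big).$$
This is equivalent to the $C^2$ norm. Suppose a nonempty plan has effect $\chi=\mathrm{id}+v$ on $B_2$. Conjugating by the contraction plan and concatenating gives a plan with effect
$$\prod_k(\Lambda^{-k}\chi\Lambda^k)^{n_k}=\mathrm{id}+v'.$$
It is longer by a factor of at most $C^N$. For $k\ge1$, the factor $\Lambda^{-k}\chi\Lambda^k$ equals $\mathrm{id}+R^kv$ on $B_3$. There
$$\|R^kv\|_{C^2}\le C^k\|v\|_*,\qquad\|D^2R^kv\|\le(2\mu)^k\|v\|_*.$$

We use an elementary composition estimate. Take $\ell$ maps, each of the form $(\mathrm{id}+u_i)^{\pm1}$ with $\|u_i\|_{C^2(B_3)}\le s$, and suppose $\ell s$ is sufficiently small. On $B_2$ their composition is $\mathrm{id}+u$, where
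$$\Big\|u-\sum_i\pm u_i\Big\|_{C^1}\le C(\ell s)^2,\qquad\|D^2u\|\le2\sum_i\|D^2u_i\|.$$
To see this, note that all partial compositions are within $O(\ell s)$ of the identity in $C^1$, and that $(\mathrm{id}+u_i)^{-1}=\mathrm{id}-u_i+O(s^2)$ in $C^1$. The first bound follows by telescoping. The second follows from the chain rule, in which each second derivative is multiplied by factors of norm $1+O(\ell s)$.

Apply the first bound and (A.2) to $v'(0)$ and $Dv'(0)$. Apply the second bound and (A.3) to $D^2v'$. For a constant $C_1\ge2$, we obtain
$$\|2^Nv'-v(0)\|_*\le2^{-N}\|v\|_*+C_1^N\|v\|_*^2\qquad\text{if }C_1^N\|v\|_*\le1.\tag{A.4}$$
Here $v(0)$ is regarded as a constant field.

*Iteration.* Start with the test plan for translation by $\beta e_i$, and set $\beta_0=\beta$. At stage $j$, refine with the largest $N_j$ such that $(8C_1)^{N_j}\beta_j\le1$. Put $\beta_{j+1}=2^{-N_j}\beta_j$. These choices do not depend on the world. For small $\beta$,
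$$\beta_j^2\le\beta_{j+1}\le\beta_j/2,\qquad2^{-N_j}\le2\beta_j^c.$$

Write the effect at stage $j$ as $\mathrm{id}+\beta_ju_j$. As long as $\|u_j\|_*\le2$, inequality (A.4) gives
$$\|u_{j+1}-u_j(0)\|_*\le3\cdot2^{-N_j}.$$
These errors sum to at most $C\beta^c$. For fixed $\beta$, we have $\|u_0-e_i\|_*\to0$ uniformly as $\eta\to0$.

So the bound $\|u_j\|_*\le2$ persists, and $u_j$ converges to a constant field $\tau_i$. This field is as close to $e_i$ as we wish, and $\|u_j-\tau_i\|_*\le C\beta_j^{c/2}$ for $j\ge1$. The convergence is uniform in $f$, so $\tau_i$ is continuous in $f$. The length at stage $j$ is at most a constant times $\prod_{l<j}C^{N_l}$, which is polynomial in $1/\beta_j$.

For small $t$, take the first $j$ with $\beta_j\le t^2$. Then $\beta_j\ge t^4$. Repeat the stage-$j$ plan, or its inverse if $t<0$, exactly $\lfloor|t|/\beta_j\rfloor$ times. On $B_{3/2}$ the effect is $x+t\tau_i+O(|t|^{1+c})$, and the length is polynomial in $1/|t|$.

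Finally, let $L$ have columns $\tau_1,\dots,\tau_n$. Replace $H$ by $HL$ and $\Lambda$ by $L^{-1}\Lambda L$. In the new frame, $\tau_i$ becomes $e_i$ in every world. Since $L$ can be made arbitrarily close to $I$, the stated bounds hold. □

**Lemma 12** (reconstruction from differences).

**Proof.** A field is *projective* if it is an affine field plus $\ell E$ for a linear function $\ell$. We use the following published fact [8]: a Lie algebra of polynomial vector fields on $\mathbb R^n$ that properly contains the projective fields contains all polynomial fields.

Let $\mathcal L$ be the closed span of the fields $\gamma^*b$ with $\gamma\in\Gamma$ and $b$ affine. The closure is taken in $C^\infty$ on compact sets. Define $\mathcal L_0$ in the same way with $b$ constant. Both spaces are invariant under $\Gamma$, and the flow of each $\gamma^*b$ lies in $\Gamma$. Differentiating along these flows gives
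$$[\mathcal L,\mathcal L]\subset\mathcal L,\qquad[\mathcal L,\mathcal L_0]\subset\mathcal L_0.$$

If $u\in\mathcal L$, then each Taylor term of $u$ at $0$ lies in $\mathcal L$. This follows by induction from invariance under dilations and the formula
$$\Pi_ku(x)=\lim_{s\downarrow0}s^{-k}\Big(u-\sum_{i<k}\Pi_iu\Big)(sx).$$
The same applies to every translate of $u$.

Let $\gamma\in\Gamma$ have nonconstant Jacobian determinant, and put $\rho=\log|\det D\gamma^{-1}|$. Then
$$\operatorname{div}(\gamma^*b)=(\operatorname{div}b+b\cdot\nabla\rho)\circ\gamma.$$
If this were constant for each of $b=e_1,\dots,e_n,E$, then $\nabla\rho$ and $x\cdot\nabla\rho$ would both be constant, forcing $\nabla\rho=0$. So some $u=\gamma^*b$ has nonconstant divergence. A translate of $u$ then has a quadratic Taylor term $Q\in\mathcal L$ with $\operatorname{div}Q\ne0$.

Direct calculation, using $[x_ie_j,Q]=x_i\partial_jQ-Q_ie_j$, gives
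$$\sum_{i,j}[x_je_i,[x_ie_j,Q]]=(3n+2)Q-2(\operatorname{div}Q)E.$$
Hence $(\operatorname{div}Q)E\in\mathcal L$. By invariance under linear maps, $\mathcal L$ contains all projective fields.

The field $u$ has a complete flow on $\mathbb R^n$ and is not affine. It is therefore not projective, because a projective flow that preserves $\mathbb R^n$ preserves the hyperplane at infinity and is affine. Some Taylor term of some translate of $u$ is not projective either. Otherwise the third derivatives of $u$ would vanish everywhere, and $u$ would be the sum of its projective Taylor terms.

By the quoted fact, $\mathcal L$ contains all polynomial fields. Every polynomial field has the form $[e_1,Y]$ with $Y$ polynomial, so $\mathcal L_0$ contains them too. In particular, the fields $\Pi_d\gamma^*b$, with $\gamma\in\Gamma$ and $b$ constant, span $\mathcal P_d$.

Now let $\mathcal P_{<d}$ be the polynomial fields of degree less than $d$. Let $\mathcal W$ be the span of the linear maps
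$$\Pi_d\psi^*:\mathcal P_{<d}\to\mathcal P_d,\qquad\psi\in\Gamma,\quad\psi(B)\subset\operatorname{int}B_{1/2}.$$
It is finite-dimensional and hence closed. Take $\psi=p+sA\gamma$ with $|p|<1/2$, $\det A>0$ and $\gamma\in\Gamma$. As $s\downarrow0$,
$$s\,\Pi_d\psi^*v\longrightarrow\Pi_d\gamma^*\big(A^{-1}v(p)\big).$$
The matrices $A^{-1}$ span all matrices. So $\mathcal W$ contains $v\mapsto v_i(p)\,m$ for every $i$, every such $p$, and every $m\in\mathcal P_d$. These evaluations span the dual of $\mathcal P_{<d}$. Thus $\mathcal W$ consists of all linear maps $\mathcal P_{<d}\to\mathcal P_d$.

For $d\ge1$, the map $m\mapsto(\Delta_1m,\dots,\Delta_nm)$ is injective on $\mathcal P_d$, since a periodic polynomial is constant. Expressing the components of a left inverse as elements of $\mathcal W$ gives (2). □

**Lemma 13** (exact cubic fields).

**Proof.** For $\psi\in\Psi$, let $\psi_f$ be the effect of its test plan in the frame. As $\zeta,\eta\to0$, these maps tend to $\psi$ in $C^5(B)$, uniformly in $f$. By Lemmas 8 and 11, the families $\Lambda_f$, $\psi_f$ and $T_j\psi_f$ form a finite kit.

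Fix $d\in\{1,2,3\}$, and assume that polynomial fields of lower degree are attainable. On $C^4(B)$ define
$$\mathcal G_fv=v-\sum_{j,\psi}\lambda_{j\psi}\big((T_j\psi_f)^*v-\psi_f^*v\big).$$
These operators are uniformly bounded. By (2) and the finite dimension of $\mathcal P_d$, the norm $\|\Pi_d\mathcal G_f\Pi_d\|$ tends uniformly to zero with $\zeta$ and $\eta$.

Let $m\in\mathcal P_d$. Suppose we have a *filter* $\mathcal F_f$ with three properties:

- it is a finite combination of pullbacks by tools from a kit, with coefficients independent of $f$;
- $\mathcal F_fm=m$ exactly;
- $\|\mathcal F_f-\Pi_d\|$ is sufficiently small in terms of the bound on $\mathcal G_f$.

Put $\mathcal K_f=\mathcal F_f\mathcal G_f$. Since $\mathcal K_f^2=(\mathcal F_f\mathcal G_f\mathcal F_f)\mathcal G_f$, we have $\|\mathcal K_f^2\|\le1/2$ for small $\zeta$ and $\eta$. Moreover,
$$m-\mathcal K_fm=\mathcal F_f\sum_{j,\psi}\lambda_{j\psi}\psi_f^*\Delta_jm.$$
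Telescoping gives, uniformly in $f$,
$$m=\sum_{i<k}\mathcal K_f^{\,i}\mathcal F_f\sum_{j,\psi}\lambda_{j\psi}\psi_f^*\Delta_jm+O(2^{-k/2}).\tag{A.5}$$

Expand the sum. It has at most $C^k$ terms, whose coefficients are at most $C^k$ in magnitude and independent of $f$. Each term pulls back an attainable field $\Delta_jm$ by a composition of at most $Ck$ tools from a finite kit. With $k=O(\log(1/\varepsilon))$, Lemma 10 shows that $m$ is attainable.

It remains to supply the filters. First let $d=1$ and $m=E$. With $R=\Lambda_f^*$ and an integer $l\ge1$, put
$$\mathcal F_f=\frac{R^l(I-\mu R)}{1-\mu}.$$
Every linear map preserves $E$, so $\mathcal F_fE=E$ in every world.

Split $C^4(B)$ into constant fields, linear fields, and fields whose value and first derivative vanish at $0$. The operator $R$ preserves this splitting. On the last space, with the equivalent norm $\max_{2\le i\le4}\|D^iv\|$, it has norm at most $2\mu$. Choose $l$ large, so that $\mathcal F_f$ is small there. As $\zeta\to0$, the filter tends to zero on constant fields and to the identity on linear fields. So it is as close to $\Pi_1$ as required.

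Thus $E$ is attainable. By Lemma 8, the exact dilation $x\mapsto x/2$ may be added to the kit. Let $R_0$ be its pullback, which acts on $\mathcal P_i$ as multiplication by $2^{1-i}$. For $d=1,2,3$ in turn, use
$$\mathcal F=(2^{d-1}R_0)^l\prod_{i=0}^{d-1}\frac{R_0-2^{1-i}I}{2^{1-d}-2^{1-i}}.$$
This annihilates lower degrees and fixes $\mathcal P_d$.

On fields whose Taylor terms through degree $d$ vanish, use the norm $\max_{d<i\le4}\|D^iv\|$. There $\|2^{d-1}R_0\|\le1/2$. Hence $\mathcal F\to\Pi_d$ as $l\to\infty$, and it is a filter for every $m\in\mathcal P_d$. Only finitely many smallness conditions on $\zeta$ and $\eta$ have been imposed, and none depends on $\beta$. □

**Lemma 14** (all Lipschitz fields).

**Proof.** Let $\sigma_k$ be the time-$k$ flow of $x_1(1-4x_1^2)e_1$, for an integer $k\ge1$. Trajectories from $B_{1/2}$ stay in $B_{3/4}$. With $s=e^{-k}$, the first coordinate of $\sigma_k(x)$ is
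$$\frac{x_1}{\sqrt{4x_1^2+(1-4x_1^2)s^2}}.$$
Differentiating gives, on $B_{1/2}$,
$$s^2\sigma_k^*e_1=\big(4x_1^2+(1-4x_1^2)s^2\big)^{3/2}e_1=8|x_1|^3e_1+O(s^2).\tag{A.6}$$

Let $O$ be a rotation with first row $\omega$, and let $|b|\le1$. Let $A$ be $I$ or one of the shears $I+e_je_1^{\mathsf T}$, $j\ge2$. Put
$$\Theta(x)=\tfrac18A(Ox-be_1).$$
This maps $B$ into $B_{1/2}$. It is performed by rotating, shrinking, translating and shearing, along affine flows with bounded coefficients. By Lemmas 8 and 13, the maps $\sigma_k\Theta$ form a kit with sizes $C^k$. Add $x\mapsto x/2$ to this kit.

Pulling back (A.6) by $\Theta$ gives a fixed multiple of
$$|\omega\cdot x-b|^3\,O^{-1}A^{-1}e_1,$$
with error $O(e^{-2k})$. As $A$ varies, the vectors $O^{-1}A^{-1}e_1$ form a uniformly conditioned basis. So every field $|\omega\cdot x-b|^3e_i$ is within $O(e^{-2k})$ of a combination of $n$ pullbacks of $e_1$ with bounded coefficients.

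Now let $v$ be bounded by $1$ and $1$-Lipschitz. Extend it to a periodic field with bounded Lipschitz constant. A Fejér mean approximates it within $\varepsilon/3$ by a sum of fields $\cos(\nu\,\omega\cdot x+\vartheta)e_i$. The number of terms, the coefficients and the frequencies $\nu$ are bounded by a polynomial in $1/\varepsilon$.

For $G\in C^4[-1,1]$,
$$G(y)=G_0(y)+\frac1{12}\int_{-1}^1G^{(4)}(b)\,|y-b|^3\,db,$$
where $G_0$ is a polynomial of degree at most three with coefficients $O(\|G\|_{C^4})$. This holds because the fourth distributional derivative of $|y|^3$ is twelve times the point mass at $0$.

Apply the formula to each cosine. Riemann sums of polynomial size make the total integration error at most $\varepsilon/3$. Replace each ridge field by the combination above, with $k=O(\log(1/\varepsilon))$ large enough that the total further error is at most $\varepsilon/3$. The polynomial parts are combinations of pullbacks, by $x\mapsto x/2$, of monomial fields of degree at most three.

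All bounds are polynomial in $1/\varepsilon$ and independent of $v$. Lemma 10 completes the proof. □

**Theorem 5** (self-correction).

**Proof.** Choose $\Psi$ by Lemma 12, then $\zeta\le1/10$ as required by Lemma 13, and then $\beta$ and $\eta$ small enough for Lemmas 11 and 13. Put
$$U=H_g(\mathbb R^n),\qquad h_f=H_fH_g^{-1}.$$
Lemma 11 gives the first condition of Definition 3.

The set $U$ is the basin of $Z_g$. It contains any prescribed ball if the dilation test plan is chosen to be accurate on a sufficiently large ball. It is $\mathbb R^n$ if that plan is exact.

Given a task in $K$, consider the field $H_g^*V$ and the initial set $H_g^{-1}(S)$. Their trajectories lie in some $B_r$ with $r\ge1$ depending only on $K$. Conjugate by the dilation with factor $s=1/(4r)$. The trajectories now lie in $B_{1/4}$, and the field on $B$ has a bound and Lipschitz constant depending only on $K$ and $M$. By Lemmas 14 and 8, its time-one map is realized within $\delta$, on a neighborhood of the initial set whose width depends only on $K$ and $M$, by a plan of length at most $C_{K,M}\delta^{-C}$.

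We must also realize $z\mapsto sz$ on $B_r$ and $z\mapsto z/s$ on $B_{1/2}$. Choose $k$ with $\|\Lambda_f\|^k\le s$ for all $f$. Then $\Lambda_f^kB_r\subset B_{1/4}$ and $\Lambda_f^kB_{1/2}\subset B_{s/2}$. On these small balls, Lemma 8 realizes the respective dilations. Conjugate those plans by the $k$th power of the contraction plan. Dilations commute with $\Lambda_f$, so we obtain the desired maps, with errors multiplied by at most $C^k$.

Concatenating the three plans gives a plan $w$ with
$$|F_w-H_g^{-1}\phi H_g|\le C_{K,M}\,\delta\qquad\text{on }H_g^{-1}(S)$$
in every world of $\mathcal N$. Now $h_f^{-1}f_wh_f=H_gF_wH_g^{-1}$, and $H_g$ is Lipschitz on compact sets. Taking $\delta$ to be a small multiple of $\varepsilon$ proves (1) and the length bound. □

**Theorem 16** (removing the change of coordinates).

**Proof.** Constants in this proof may depend on $f$, $K$ and $M$.

(a) Let $(w,x_0)$ be a discrepancy. Let $K'\subset U_0$ be a compact neighborhood of a compact set $K$ containing the task. Since $U$ is diffeomorphic to $\mathbb R^n$, some task in $U$ carries $K'\cup h^{-1}(K')$ arbitrarily close to $x_0$. Take an accurate plan for it from Theorem 5, and follow it by $w$. We obtain a fixed plan $p$ such that the embeddings
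$$\pi_0=g_p,\qquad\pi_1=h^{-1}f_p$$
send $K'$ into the interiors of disjoint closed balls $Q_0,Q_1\subset U$.

Let $\hat\pi$ be a $C^2$ map within $O(\delta)$ of $\pi_1$ on $K'$, with a fixed bound on its $C^2$ norm and on its bi-Lipschitz constant on $K'$. For this part, an extension of $\pi_1$ itself will do.

Push $V$ forward by $\pi_0$ and by $\hat\pi$. The two images of $K$ are separated, so the resulting fields extend to a single bounded Lipschitz field, with bounds independent of small $\delta$. Its time-one map sends $\pi_0(x)$ to $\pi_0(\phi x)$ for $x\in S$. It sends $\hat\pi(x)$ to $\hat\pi(\phi x)$, and hence sends $\pi_1(x)$ to $\pi_1(\phi x)+O(\delta)$. These trajectories stay in $Q_0\cup Q_1$.

Let $u$ be the plan of Theorem 5 for this field, with tolerance $\delta$. Take its initial set to be $\pi_0(S)$ together with an $O(\delta)$-neighborhood of $\hat\pi(S)$ containing $\pi_1(S)$. For $x\in S$,
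$$g_{p^{-1}up}(x)=g_p^{-1}\big(\pi_0(\phi x)+O(\delta)\big)=\phi(x)+O(\delta),$$
$$f_{p^{-1}up}(x)=f_p^{-1}h\big(\pi_1(\phi x)+O(\delta)\big)=\phi(x)+O(\delta).$$
Take $\delta$ to be a small multiple of $\varepsilon$.

(b) Give the learner $p$, $Q_0$, $Q_1$, the width of $K'$, and the numerical bounds used in this proof. It remains to find $\hat\pi$.

Execute $p$ from each point of a $\delta$-net of $K'$. For each $z$ in a $\delta$-net of $Q_1$, execute from the real state $0$ a plan of Theorem 5 that carries $B$ to within $\delta$ of $z$. Since $h^{-1}(0)\in B$, the outcome is $h(z)+O(\delta)$.

The map $h$ is bi-Lipschitz on $Q_1$. Matching nearest outcomes therefore determines $\pi_1=h^{-1}f_p$ within $O(\delta)$ on the first net. Choose any $\hat\pi$ that fits these estimates and obeys the given bounds. One exists, namely an extension of $\pi_1$. Every such map is within $O(\delta)$ of $\pi_1$ on $K'$. There are $O(\delta^{-n})$ executions, and they do not depend on the task.

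(c) If $h$ is the identity on $U_0$, the plans of Theorem 5 already ESolve their tasks.

Otherwise, first suppose $h(0)\ne0$. Both points lie in $B$. Take a task on $\{0,h(0)\}$ that fixes $0$ and moves $h(0)$ slightly, to $y$. If plans solved it in both senses with tolerances tending to zero, then $g_w(0)\to0$ and $f_w(h(0))\to y$. The absence of discrepancies gives $f_w(h(0))=h(g_w(0))\to h(0)$, a contradiction.

If $h(0)=0$, choose $y\in U_0$ with $h(y)\ne y$, and a task in $U_0$ that moves $0$ to $y$. The same argument gives $f_w(0)\to h(y)$, again a contradiction. □

**Theorem 17** (limits of self-correction).

**Proof.** (a) For $\kappa>0$, give $\mathbb R^n$ the hyperbolic metric
$$|dx|^2-\frac{\kappa^2(x\cdot dx)^2}{1+\kappa^2|x|^2},$$
which has curvature $-\kappa^2$. Rotations about $0$ are isometries. So are the flows of $\sqrt{1+\kappa^2|x|^2}\,b$ for constant $b$.

Write each operator as a rotation followed by a translation by some $b$, and replace the translation by the corresponding time-one flow. These worlds tend to $g$ as $\kappa\to0$. In them, every plan is a hyperbolic isometry.

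If all small translations were limits of maps $h^{-1}f_wh$, they would preserve the distance pulled back by $h$. The pulled-back metric would then have locally constant coefficients and zero curvature. This is impossible for $n\ge2$.

(b) Suppose the theory is self-correcting on $U$, and fix a compact interval $I\subset U$ of positive length. Let $f_a=g_a+\theta$, with $\theta>0$ so small that $f\in\mathcal N$ and $h_f(I)$ meets $I$. Since the operators are increasing, induction gives $f_w\ge g_w+\theta$ for every nonempty plan.

Concatenate increasingly accurate plans for a small shift of $I$ and for the shift back. These are nonempty plans with $g_w\to\mathrm{id}$ on $I$ and $f_w\to\mathrm{id}$ on $h_f(I)$. At a point of $I\cap h_f(I)$, this contradicts the inequality. □

## References

[1] A. Agrachev, Yu. Baryshnikov and A. Sarychev, Ensemble controllability by Lie algebraic methods, arXiv:1603.07133 (2016).

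[2] A. Agrachev and A. Sarychev, Control on the manifolds of mappings with a view to the deep learning, arXiv:2008.12702 (2020).

[3] R. Beigel and J. Tarui, On ACC, *Comput. Complexity* **4** (1994) 350–366.

[4] A. Bouland and T. Giurgică-Tiron, Efficient universal quantum compilation: an inverse-free Solovay–Kitaev algorithm, arXiv:2112.02040 (2021).

[5] K.R. Brown, A.W. Harrow and I.L. Chuang, Arbitrarily accurate composite pulse sequences, *Phys. Rev. A* **70** (2004) 052318.

[6] G.F. DeJong and S.W. Bennett, Permissive planning: extending classical planning to uncertain task domains, *Artif. Intell.* **89** (1997) 173–217.

[7] K. Khodjasteh and L. Viola, Dynamically error-corrected gates for universal quantum computation, *Phys. Rev. Lett.* **102** (2009) 080501.

[8] P.B.A. Lecomte and V.Yu. Ovsienko, Projectively equivariant symbol calculus, *Lett. Math. Phys.* **49** (1999) 173–196.

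[9] J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles, *Phys. Rev. A* **73** (2006) 030302.

[10] F. Loray and J.C. Rebelo, Minimal, rigid foliations by curves on $\mathbb{CP}^n$, *J. Eur. Math. Soc.* **5** (2003) 147–201.

[11] I. Nakai, Separatrices for non solvable dynamics on $\mathbb C,0$, *Ann. Inst. Fourier* **44** (1994) 569–599.

[12] T.A. Nguyen, S. Kambhampati and M. Do, Synthesizing robust plans under incomplete domain models, in: *Advances in Neural Information Processing Systems* **26** (2013) 2472–2480.

[13] A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numerica* **8** (1999) 143–195.

[14] S. Sternberg, Local contractions and a theorem of Poincaré, *Amer. J. Math.* **79** (1957) 809–824.

[15] The power of forward-only access to unknown quantum dynamics, preprint, arXiv:2612.33389 (2026).

[16] A. Vemula, Y. Oza, J.A. Bagnell and M. Likhachev, Planning and execution using inaccurate models with provable guarantees, in: *Proceedings Robotics: Science and Systems* (2020).

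[17] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: C.E. Shannon and J. McCarthy, eds., *Automata Studies* (Princeton University Press, Princeton, NJ, 1956) 43–98.
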